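\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\post}{\mathrm{Post}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\io}{\mathrm{ends}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Scan}{\texttt{scan}}

\title{A Dichotomy for Petri Net Reachability Sets and\\
its Application to Polyhedral Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inclusion and equality of Petri net reachability sets are undecidable, by
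theorems of Rabin and Hack, but they are decidable when one of the sets is
semilinear. We prove a converse. Fix any net whose reachability set $X$ is not
semilinear. Given a second net, which may have additional places, it is
undecidable whether its reachable markings, projected on the places of the
first, are included in $X$. It is also undecidable whether they are exactly
$X$.

For nets whose transitions are all silent, this classifies the possible
targets of a polyhedral abstraction. One can decide whether a fixed net is an
$E$-abstraction of a given net if and only if the fixed net has a semilinear
reachability set.

The proof shows that every non-semilinear net can supply arbitrarily many zero
tests to a controller, on the runs that lead to the boundary of its state
space.
\end{abstract}

\section{Introduction}

Model checkers for Petri nets owe much of their efficiency to replacing the net
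under study with a simpler one. The \emph{polyhedral abstractions} of Amat,
Berthomieu and Dal Zilio~\cite{ABD} give a general account of this step. A
judgement $(N_1,m_1)\sqsupseteq_E(N_2,m_2)$ says that the linear constraints
$E$ send every reachable marking of $N_1$ to reachable markings of $N_2$. Their
paper ends by asking for a way to establish the correctness of reductions
automatically.

Two classical facts frame this question, already when transitions carry no
labels. On one side, Rabin and Hack proved that inclusion and equality of
reachability sets are undecidable~\cite{Baker,Hack}, and polyhedral abstraction
inherits this undecidability~\cite{ADL}. On the other side, both comparisons
are decidable when one of the two sets is semilinear, that is, definable in
Presburger arithmetic~\cite{Hauschildt,Leroux13}.

These facts leave a large gap. The undecidability proofs construct both nets,
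so they say nothing about a net chosen in advance. Moreover, some
non-semilinear nets are very well understood. The example of Hopcroft and
Pansiot~\cite{HP} has four transitions, and its state space has a closed form
in a decidable logic. One could hope to keep a library of such nets and to
check abstractions against them automatically, as is done for semilinear nets.

We show that no non-semilinear net can belong to such a library. Our main
result is the following (Th.~\ref{th:abstraction} and~\ref{th:sets}).

\begin{quote}\itshape
Fix a marked net with reachability set $X$. Consider the problem of deciding,
for a given net with possibly more places, whether the projection of its
reachability set is included in $X$. This problem is decidable if $X$ is
semilinear, and $\Pi^0_1$-complete otherwise. The same holds for equality with
$X$ and, when all transitions are silent, for deciding whether the fixed net is
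an $E$-abstraction of the given one.
\end{quote}

Semilinearity is decidable~\cite{Hauschildt,GRE}, so one can compute on which
side a net falls. We do not settle the reverse inclusion, nor the symmetric
$E$-equivalence of~\cite{ABD} with one side fixed (see Sect.~\ref{sec:future}).

The difficulty is that we cannot design the set $X$. We must find a source of
zero tests in a net about which we know only that it is not semilinear. The
idea is to store the counters of a Minsky machine by colouring some of the
tokens of the net. To test a counter, we forbid its tokens to move for a while.
If the counter was not zero, some tokens have been idle, and they could have
been used to go further. A run that ends on the boundary of $X$ cannot go
further, so it cannot afford to cheat.

\paragraph{Outline and contributions.}
Section~\ref{sec:nets} fixes notations and gives a running example. The proof
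then has three parts. In Sect.~\ref{sec:exit} we show that a non-semilinear
reachability set always has a suitable boundary, which we describe by an
\emph{exit direction}. Section~\ref{sec:patterns} contains our main structural
result: the runs of any net are covered by finitely many linear sets, whose
periods can be added to a run provided that enough tokens are idle at specified
moments. In Sect.~\ref{sec:controller} we build a controller that either
verifies a halting computation or guarantees these idle tokens.
Section~\ref{sec:dichotomy} derives the dichotomy, together with a limit on the
completeness of proofs by inductive invariants.

\section{Petri nets, definable sets and abstractions}
\label{sec:nets}

\subsection{Nets and markings}

A \emph{Petri net} $N=(P,T,\pre,\post)$ has places $P=\{1,\dots,d\}$, a finite
set of transitions $T$, and vectors $\pre(t),\post(t)\in\Nat^d$ for each
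$t\in T$. We write $\Delta(t)=\post(t)-\pre(t)$. Transition $t$ can fire at a
marking $m\geq\pre(t)$, and leads to $m+\Delta(t)$. The set of markings
reachable from $m_0$ is $R(N,m_0)$. For $x\in\Nat^d$ we write $|x|$ for the sum
of its entries. Distances are measured in the maximum norm.

\subsection{Semilinear and net-definable sets}

For a set of integer vectors $\Gamma$, let $\Gamma^*$ be the additive monoid
that it generates. A \emph{linear set} has the form $b+\Gamma^*$, with a
\emph{base} $b$ and a finite set of \emph{periods} $\Gamma$. A
\emph{semilinear set} is a finite union of linear sets.

We call a set \emph{net-definable} if it is obtained from a reachability set by
intersecting it with a semilinear set and projecting on some of the places. By
standard constructions, every such set is effectively a \emph{section}
$\{x\mid(x,e)\in R\}$, where $e$ is a constant vector and $R$ is the
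reachability set of a vector addition system; see~\cite[Sect.~3]{CCLP}. (A
projection is handled by a last phase that empties the hidden places.)

Given a net-definable set $Y$ and a semilinear set $S$, one can decide whether
$Y\subseteq S$, since reachability is decidable~\cite{Mayr}. One can also
decide whether $S\subseteq Y$~\cite{Hauschildt,Leroux13}.

\subsection{Polyhedral abstraction}

We assume throughout that all transitions are silent. Let $E$ be a Presburger
formula over the places of two nets. Two markings, one of each net, are
\emph{related} if they agree on the shared places and together satisfy $E$. The
definition of~\cite{ABD,ADL} then takes the following form.

\begin{definition}[$E$-abstraction]
The marked net $(N_2,m_2)$ is an $E$-abstraction of $(N_1,m_1)$, written
$(N_1,m_1)\sqsupseteq_E(N_2,m_2)$, when:
\begin{description}
\item[(A1)] $m_1$ and $m_2$ are related;
\item[(A2)] every marking in $R(N_1,m_1)$ is related to at least one marking of
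$N_2$, and only to markings in $R(N_2,m_2)$.
\end{description}
\end{definition}

\subsection{A running example}
\label{sec:example}

The net of Hopcroft and Pansiot has places $p,q,a,b,n$, initial marking $p+a$,
and transitions
\[
t_1: p+a\to p+b,\qquad t_2: p\to q,\qquad
t_3: q+b\to q+2a,\qquad t_4: q\to p+n .
\]
Its reachable markings are those with $(p,q)=(1,0)$ and $1\leq a+b\leq 2^n$,
and those with $(p,q)=(0,1)$ and $1\leq a+2b\leq 2^{n+1}$.

Suppose that a token rests in $a$ during a whole round. We can then insert one
$t_1$ and one $t_3$, and finish with one more token in $a$. If a token rests in
$b$ during two rounds, we obtain the same gain by inserting $t_3$ and then
$t_1$. Hence a run that ends with $p=1$ and $a=2^n$ must empty both $a$ and $b$
again and again. Yet the sum $a+b$ is large, so there is room to store a number
in these two places. The next two sections find this behaviour in every
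non-semilinear net.

\section{Exit directions}
\label{sec:exit}

\begin{definition}[Exit direction]
Let $v\in\Nat^d\setminus\{0\}$. A vector $x$ is \emph{$k$-aligned} with $v$ if
$x=\lambda v+e$ for some $\lambda\in\Nat$ and $e\in\Nat^d$ with
$\lambda\geq k(|e|+1)$. An \emph{exit sequence} of $X\subseteq\Nat^d$ along $v$
is a sequence $(x_k)_{k\geq1}$ in $X$ such that $x_k$ is $k$-aligned with $v$
and $x_k+jv\notin X$ for all integers $j\geq1$. When there is one, $v$ is an
\emph{exit direction} of $X$.
\end{definition}

In the example, the markings with $p=1$ and $a=2^n$ provide an exit sequence
along the unit vector of place $a$.

\begin{lemma}[Aligned sequences]\label{lem:aligned}
Let $x_k$ be $k$-aligned with $v$, and let $\Gamma\subseteq\Int^d$ be finite.
If infinitely many $x_k$ lie within some fixed distance of $\Gamma^*$, then
$\Gamma^*$ contains a positive integer multiple of $v$.
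\end{lemma}

\begin{proof}
Write $x_k=\lambda_kv+e_k$. Then $\lambda_k\to\infty$ and
$x_k/\lambda_k\to v$. The cone generated by $\Gamma$ is closed, so it contains
$v$. Since all the vectors are rational, $v$ is a non-negative rational
combination of $\Gamma$.
\end{proof}

\subsection{Smooth periodic sets}

A \emph{periodic set} is a submonoid $Q$ of $\Nat^d$. Its set of
\emph{directions}, $\dir(Q)$, consists of the vectors $u\in\Rat^d$ such that
$q+\Nat hu\subseteq Q$ for some $q$ and some integer $h\geq1$. It contains $Q$,
and lies both in $\Rat_{\geq0}^d$ and in the span of $Q$.

We use the following results of Leroux~\cite[Th.~IX.1 and Lemma~F.1]{Leroux13},
restated in~\cite[Def.~3.2, Prop.~3.7 and Th.~4.4]{GRE}. They are proved for
the intersection of a reachability set with a semilinear set, and hence apply
to sections.

\begin{theorem}[Leroux]\label{th:leroux}
Every net-definable set is a finite union of sets $b+Q$, where $Q$ is periodic
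and has the following properties.
\begin{description}
\item[(S1)] The cone $\dir(Q)$ is definable in $(\Rat,+,\leq)$, hence by a
Boolean combination of homogeneous rational linear inequalities.
\item[(S2)] Every infinite sequence $(q_i)$ in $Q$ has two terms with $i<j$ and
$q_j-q_i\in\dir(Q)$.
\item[(S3)] For every finite $F\subseteq\dir(Q)\cap(Q-Q)$ there is $q$ with
$q+F^*\subseteq Q$.
\end{description}
\end{theorem}

\subsection{A characterization of semilinearity}

\begin{theorem}[Exit directions]\label{th:exit}
A net-definable set is semilinear if and only if it has no exit direction.
\end{theorem}

\begin{proof}
If $X$ is semilinear, infinitely many terms of an exit sequence would lie in
one linear subset of $X$, which Lemma~\ref{lem:aligned} rules out.

Assume now that $X$ has no exit direction. We show, by induction on $r$, that
$X\cap H$ is semilinear for every rational affine subspace $H$ of dimension
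$r$. The case $r=0$ is clear. Call a set \emph{thin} if it is covered by
finitely many rational affine subspaces of dimension less than $r$. By
induction, it is enough to find a semilinear subset of $X\cap H$ that misses
only a thin part of it.

\medskip\noindent\emph{Cells and flags.}
Let $V$ be the vector space parallel to $H$, and write
$X\cap H=\bigcup_j(b_j+Q_j)$ as in Th.~\ref{th:leroux}. Choose a subgroup
$\Lambda$ of finite index $h$ in $V\cap\Int^d$ such that
$\Lambda\subseteq Q_j-Q_j$ whenever $Q_j$ spans $V$. By (S1), we can choose
finitely many linear forms on $V$, with $0$ as their only common zero, such
that each $\dir(Q_j)$ is a union of their sign classes. We call the non-empty
sign classes \emph{cells}, and pick a vector $g_G\in G\cap\Lambda$ in each cell
$G$.

A \emph{flag} is a sequence of cells $G_1,\dots,G_r$ with $\dim G_i=i$ and
$G_i\subseteq\overline{G_{i+1}}$. By comparing signs, we see that adding
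vectors of $G_1,\dots,G_i$ to a vector of $G_i$ gives a vector of $G_i$. The
\emph{cone of the flag} is the cone generated by $g_{G_1},\dots,g_{G_r}$. A
cell of dimension $r$ is covered by the cones of the flags that end with it;
this is the barycentric subdivision.

The cells of smaller dimension are thin. So, up to a thin set, $X\cap H$ is
covered by finitely many sets $(b_j+B)\cap C$, where $B$ is the cone of a flag
with $G_r\subseteq\dir(Q_j)$, and $C$ is a coset of $\Lambda$ that meets
$b_j+Q_j$. Fix one such set, say $(b_{j_0}+B)\cap C$, with its flag. All the
cells of this flag lie in $\Rat_{\geq0}^d$.

Say that an index $j$ is \emph{$k$-good} if $b_j+Q_j$ meets $C$ and
$G_k,\dots,G_r\subseteq\dir(Q_j)$. Thus $j_0$ is $r$-good. If $j$ is $k$-good,
then $Q_j$ spans $V$, and
\begin{equation}\label{eq:good}
\text{for each finite }F\subseteq\Lambda\cap\dir(Q_j)
\text{ there is }y\in C\text{ with }y+F^*\subseteq X\cap H .
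\end{equation}
Indeed, take $y=y_0+hq$, where $y_0\in C\cap(b_j+Q_j)$ and $q$ is given by
(S3).

\medskip\noindent\emph{Descending the flag.}
Let $1\leq k<r$ and assume that some index is $(k+1)$-good. We find a $k$-good
index. The vector $v=g_{G_k}$ is not an exit direction. So there is $\kappa$
such that every $\kappa$-aligned $x\in X$ has $x+nv\in X$ for some $n\geq1$.
This new point is again $\kappa$-aligned, so there are infinitely many such
$n$.

Choose an integer $L>\kappa\max_i|g_{G_i}|$. Put $w_k=v$, and
$w_i=Lv+g_{G_i}$ for $i>k$. Then $w_i\in G_i\cap\Lambda$ for all $i\geq k$.
By~\eqref{eq:good} there is $y\in C$ such that all the points
$y+\sum_{i>k}n_iw_i$, with $n_i\in\Nat$, belong to $X$. By the choice of $L$,
they are $\kappa$-aligned with $v$ as soon as $n_r\geq\kappa(|y|+1)$. Writing
$\exists^\infty$ for ``there are infinitely many'', we obtain
\[
\exists^\infty n_r\ \exists^\infty n_{r-1}\cdots\exists^\infty n_k:\quad
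y+\sum_{i\geq k}n_iw_i\in X\cap H .
\]
This quantifier distributes over finite disjunctions. The same statement
therefore holds with a single set $b_j+Q_j$ in place of $X\cap H$, and this set
meets $C$.

Let $k\leq i\leq r$. After fixing suitable values of $n_r,\dots,n_{i+1}$, we
can choose an infinite sequence of these points of $b_j+Q_j$ along which all of
$n_k,\dots,n_i$ increase strictly. By (S2), $\dir(Q_j)$ contains a combination
of $w_k,\dots,w_i$ with positive coefficients. This vector belongs to $G_i$, so
$G_i\subseteq\dir(Q_j)$. Hence $j$ is $k$-good.

\medskip\noindent\emph{Conclusion.}
Some index $j$ is therefore $1$-good, and $B\subseteq\dir(Q_j)$. The monoid
$B\cap\Lambda$ is finitely generated, by Gordan's lemma. By~\eqref{eq:good},
$X\cap H$ contains a linear set $y+(B\cap\Lambda)=(y+B)\cap C$. Describe $B$ in
$V$ by inequalities $f_i\geq0$, for non-zero forms $f_i$ with integer
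coefficients. A point $x$ of $(b_{j_0}+B)\cap C$ that is outside $y+B$
satisfies $0\leq f_i(x-b_{j_0})<f_i(y-b_{j_0})$ for some $i$. These points form
a thin set, as required.
\end{proof}

\section{Patterns and displacements}
\label{sec:patterns}

We fix a net $N$, and let $w$ be its largest arc weight. In this section we
describe where idle tokens are needed in a run, and what can be gained from
them. Once a place holds enough idle tokens, it no longer obstructs small
changes to the run. This leads us to an induction on the set of places that are
still constrained.

\subsection{Relaxed runs and patterns}

For $D\subseteq P$, let $\Conf_D$ be the set of vectors in $\Int^d$ that are
non-negative on $D$. We call them \emph{configurations}, and write
$|c|_D=\sum_{i\in D}c(i)$. A \emph{$D$-run} is a sequence
$\rho=c_0\,t_1\,c_1\cdots t_n\,c_n$, with $n\geq0$ and $c_j\in\Conf_D$, such
that $c_j=c_{j-1}+\Delta(t_j)$ and $c_{j-1}-\pre(t_j)\in\Conf_D$. We put
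$\io(\rho)=(c_0,c_n)$.

The $P$-runs are the ordinary runs of the net. A $D$-run is also a $D'$-run for
each $D'\subseteq D$, and its translate $\rho+\delta$ is a $D$-run for each
$\delta\in\Conf_D$. Runs are concatenated at a shared configuration. A
\emph{factor} is a contiguous part of a run, possibly of length zero.

\begin{definition}[Pattern]
A \emph{$D$-pattern} is a finite word of $D$-letters. A \emph{$D$-letter} is
either a \emph{vector} $\beta\in\Nat^d$ that vanishes outside $D$ or, when
$D\neq\emptyset$, a \emph{family} $\langle A_i\rangle_{i\in D}$ in which $A_i$
is a $(D\setminus\{i\})$-pattern.
\end{definition}

We interpret a pattern in two ways. Matching asks for time and room to perform
tests. Realization asks for idle tokens.

\begin{definition}[Matching and realization]
Let $z,s\geq1$. We define when a $D$-run $\rho$ \emph{$z$-matches}, and when it
\emph{$s$-realizes}, a $D$-pattern.
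\begin{itemize}
\item Every run matches and realizes the empty pattern. It matches (realizes) a
word $a_1\cdots a_n$ if $\rho=\rho_1\cdots\rho_n$ where $\rho_j$ matches
(realizes) $a_j$.
\item It matches and realizes a vector $\beta$ if $c-\beta\in\Conf_D$ for some
configuration $c$ of $\rho$.
\item It $z$-matches $\langle A_i\rangle_{i\in D}$ if it has a factor
$\sigma_1\cdots\sigma_z$, with $|c|_D\geq z$ throughout, such that every
$\sigma_j$ $z$-matches every $A_i$.
\item It $s$-realizes $\langle A_i\rangle_{i\in D}$ if, for some $i\in D$, it
has a factor with $c(i)\geq s$ throughout that $s$-realizes $A_i$.
\end{itemize}
\end{definition}

If a factor of $\rho$ matches or realizes a pattern, then so does $\rho$. Also,
$s$-realization implies $s'$-realization for $s'\leq s$.

We now attach to each pattern a relation, which lists ways of moving the two
ends of a run. Let $\Id_D$ be the identity on $\Conf_D$. We compose relations
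from left to right.

\begin{definition}[Displacements]
For a $D$-pattern $A$, define $K(A)\subseteq\Conf_D^2$ by
$K(\epsilon)=\Id_D$, $K(a_1\cdots a_n)=K(a_1)\circ\cdots\circ K(a_n)$, and
\begin{align*}
K(\beta)&=\{(\delta,\delta')\in\Conf_D^2\mid
 \text{there is a $D$-run from $\beta+\delta$ to $\beta+\delta'$}\},\\
K(\langle A_i\rangle_{i\in D})&=\Conf_D^2\cap\textstyle\bigcap_{i\in D}K(A_i).
\end{align*}
\end{definition}

\subsection{Basic properties of patterns}

\begin{lemma}[Additivity]\label{lem:monoid}
The set $K(A)$ is a submonoid of $\Conf_D^2$ that contains $\Id_D$. In
particular, $K(AA')=K(A)\circ K(A')$ contains both $K(A)$ and $K(A')$.
\end{lemma}

\begin{proof}
Runs of length zero give $\Id_D\subseteq K(\beta)$. If $(\delta_1,\delta_1')$
and $(\delta_2,\delta_2')$ belong to $K(\beta)$, translating their witnesses
gives $D$-runs from $\beta+\delta_1+\delta_2$ to $\beta+\delta_1'+\delta_2$,
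and from there to $\beta+\delta_1'+\delta_2'$. Both properties are preserved by
composition and intersection.
\end{proof}

\begin{lemma}[Displacing a run]\label{lem:displace}
For each $(\delta,\delta')\in K(A)$ there is $s\geq1$ with the following
property. If a $D$-run $\rho$ from $c$ to $c'$ $s$-realizes $A$, then there is
a $D$-run from $c+\delta$ to $c'+\delta'$, each of whose configurations is
within distance $s$ of a configuration of $\rho$.
\end{lemma}

\begin{proof}
We use induction on $A$. Note that if $s$ has the property, then so does every
larger number. For the empty pattern, take $\rho+\delta$. For a word
$a_1\cdots a_n$, choose $\delta=\delta_0,\dots,\delta_n=\delta'$ with
$(\delta_{j-1},\delta_j)\in K(a_j)$, displace each factor, and concatenate.

For a vector $\beta$, fix a $D$-run $\pi$ from $\beta+\delta$ to
$\beta+\delta'$. Split $\rho=\rho_1\rho_2$ at a configuration $c''$ with
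$c''-\beta\in\Conf_D$, and take
$(\rho_1+\delta)(\pi+c''-\beta)(\rho_2+\delta')$. It is enough that $s$ bounds
the distance from $\beta$ to the configurations of $\pi$.

For a family, we have $(\delta,\delta')\in K(A_i)$ for every $i\in D$. Let
$s_i$ be given by induction, and choose $s\geq w+\max_is_i$ that also bounds
the norms of $\delta$ and $\delta'$. We have $\rho=\rho_1\sigma\rho_2$ where,
for some $i$, the factor $\sigma$ $s$-realizes $A_i$ and has coordinate $i$ at
least $s$ throughout. Induction displaces $\sigma$ into a
$(D\setminus\{i\})$-run $\sigma'$, whose coordinate $i$ is always at least
$s-s_i\geq w$. Hence $\sigma'$ is a $D$-run, and we take
$(\rho_1+\delta)\,\sigma'\,(\rho_2+\delta')$.
\end{proof}

\begin{lemma}[Ordering patterns]\label{lem:wqo}
There is a well-quasi-order $\preceq$ on $D$-patterns such that, when
$A\preceq A'$, every run that $z$-matches $A'$ also $z$-matches $A$, for all
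$z$.
\end{lemma}

\begin{proof}
Proceed by induction on $|D|$. Compare two vectors, or two families,
componentwise, and compare words by subword embedding. This is a
well-quasi-order by the lemmas of Dickson and Higman. For letters, the property
of matching follows from the definition. For words, we merge the factors of the
unused letters with their neighbours.
\end{proof}

\subsection{Composition laws}

Fix $z\geq1$. A \emph{$D$-scheme} is a triple $(A,b,\Gamma)$, where $A$ is a
$D$-pattern, $b\in\Int^{2d}$, and $\Gamma$ is a finite subset of $K(A)$. It
\emph{covers} a $D$-run $\rho$ if $\rho$ $z$-matches $A$ and
$\io(\rho)\in b+\Gamma^*$. A set of $D$-runs is \emph{tame} if finitely many
schemes suffice to cover all its members. We do not ask that every element of
$b+\Gamma^*$ comes from a run.

We need a standard fact. The solutions in $\Nat^n$ of a system of linear
equations are the sums of one of finitely many particular solutions and of a
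solution, in $\Nat^n$, of the homogeneous system. The latter form a finitely
generated monoid. Applying this to the coefficients of the periods, we get:
\begin{description}
\item[(L)] If $L_j=b_j+\Gamma_j^*\subseteq\Int^{2d}$ for $j=1,2$, then
$L_1\cap L_2$ is a finite union of linear sets with periods in
$\Gamma_1^*\cap\Gamma_2^*$, and $L_1\circ L_2$ is a finite union of linear sets
with periods in $\Gamma_1^*\circ\Gamma_2^*$.
\end{description}
Subsets and finite unions of tame sets are clearly tame.

\begin{lemma}[Steps and concatenation]\label{lem:concat}
The set of $D$-runs of length at most one is tame. If $\mathcal S_1$ and
$\mathcal S_2$ are tame, then so is the set of runs $\rho_1\rho_2$ with
$\rho_1\in\mathcal S_1$ and $\rho_2\in\mathcal S_2$.
\end{lemma}

\begin{proof}
The ends of a run of length at most one lie in $\Id_D$ or in
$(\pre(t),\post(t))+\Id_D$ for some $t$. As $\Id_D$ is finitely generated, the
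empty pattern suffices.

If $(A_j,b_j,\Gamma_j)$ covers $\rho_j$, then $\rho_1\rho_2$ matches $A_1A_2$
and its ends lie in $(b_1+\Gamma_1^*)\circ(b_2+\Gamma_2^*)$. By (L) and
Lemma~\ref{lem:monoid}, this is a finite union of linear sets with periods in
$K(A_1A_2)$.
\end{proof}

\begin{lemma}[Loops]\label{lem:loops}
Let $\beta\in\Nat^d$ vanish outside $D$. Let $\mathcal S$ be a tame set of
$D$-runs whose first and last configurations agree with $\beta$ on $D$. Then
the set of all concatenations of one or more runs of $\mathcal S$ is tame.
\end{lemma}

\begin{proof}
Take a finite cover of $\mathcal S$. For each of its schemes $(A,b,\Gamma)$,
consider the vectors $\mu\in\Nat^\Gamma$ such that $b+\sum_g\mu_gg$ is the pair
of ends of a run in $\mathcal S$. By Dickson's lemma, finitely many of them are
minimal. We replace the scheme with one copy for each minimal $\mu$, with base
$b+\sum_g\mu_gg$. The new schemes still cover $\mathcal S$. Every base $b$ is
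now the pair of ends of a run in $\mathcal S$, so that
$b-(\beta,\beta)\in K(\beta)$.

Let $\rho=\sigma_1\cdots\sigma_n$, where $\sigma_j\in\mathcal S$ goes from
$c_{j-1}$ to $c_j$. Choose a scheme that covers each $\sigma_j$. List the
distinct schemes used, in order of first use, as $(A_k,b_k,\Gamma_k)$ for
$k=1,\dots,l$. Then $\rho$ matches $A=\beta A_1\cdots A_l$, and
\[
\io(\rho)=(\beta,\beta)+\sum_{j=1}^n\bigl(\io(\sigma_j)-(\beta,\beta)\bigr)
+\sum_{j=1}^{n-1}(\beta-c_j,\beta-c_j).
\]
The terms of the last sum vanish on $D$, so they belong to $\Id_D$. Hence
$\io(\rho)\in(\beta,\beta)+\Gamma^*$, where $\Gamma$ consists of the vectors
$b_k-(\beta,\beta)$, the elements of the sets $\Gamma_k$, and a fixed finite
generating set of $\Id_D$. Lemma~\ref{lem:monoid} gives
$\Gamma\subseteq K(A)$. There are only finitely many possible lists.
\end{proof}

\subsection{Covering all the runs of a net}

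\begin{theorem}[Finite cover]\label{th:cover}
For every $z\geq1$ and every $D\subseteq P$, the set of all $D$-runs is tame.
\end{theorem}

\begin{proof}
We fix $z$ and use induction on $|D|$. A configuration is \emph{high} if
$|c|_D\geq z$, and a run is high if all its configurations are.

\medskip\noindent\emph{High runs.}
There are none when $D=\emptyset$, so assume $D\neq\emptyset$. For each
$i\in D$, induction gives a finite set $\mathcal F_i$ of schemes covering the
$(D\setminus\{i\})$-runs. The \emph{profile} of a $D$-run is the finite set of
pairs $(i,A)$ such that $A$ is the pattern of a scheme in $\mathcal F_i$ and
the run matches $A$. The profile of a factor is included in that of the run. A
run is \emph{uniform} if it is the concatenation of $z$ runs that all have the
same profile as itself.

Let $\rho$ be high and uniform. For each $i\in D$, choose a scheme
$(A_i,b_i,\Gamma_i)\in\mathcal F_i$ that covers $\rho$. Each of the $z$ factors
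matches every $A_i$, so $\rho$ matches the family
$A=\langle A_i\rangle_{i\in D}$. Its ends lie in
$\Conf_D^2\cap\bigcap_i(b_i+\Gamma_i^*)$. Since $\Conf_D^2$ is a finitely
generated monoid, (L) shows that this is a finite union of linear sets with
periods in $K(A)$. Thus the high uniform runs form a tame set.

We next show, by induction on $k$, that the high runs with a profile of size at
most $k$ form a tame set. A run with an empty profile is uniform, which settles
$k=0$. Let $\rho$ be a high run that is not uniform. Repeatedly cut off the
shortest prefix that has the same profile as $\rho$, for as long as there is
one. This happens fewer than $z$ times. Otherwise, attaching the remainder to
the $z$-th prefix would show that $\rho$ is uniform. In particular no prefix
has length zero, since it could be cut off indefinitely. Each prefix is
therefore a run with a strictly smaller profile, followed by one step. The
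remainder also has a strictly smaller profile. So $\rho$ is a concatenation of
at most $2z$ runs from a tame set, and Lemma~\ref{lem:concat} applies. Profiles
have bounded size, so the set of high runs is tame.

\medskip\noindent\emph{Arbitrary runs.}
Let $B$ be the finite set of vectors $\beta\in\Nat^d$ that vanish outside $D$
and have $|\beta|<z$. For $B'\subseteq B$, let $\mathcal R(B')$ be the set of
$D$-runs in which every configuration is high or agrees on $D$ with an element
of $B'$. We have just seen that $\mathcal R(\emptyset)$ is tame.

Assume that $\mathcal R(B')$ is tame, and let $\beta\in B\setminus B'$. Cut a
run of $\mathcal R(B'\cup\{\beta\})$ at all the configurations that agree with
$\beta$ on $D$. Each piece has length at most one, or is a run of
$\mathcal R(B')$ extended by at most one step at each end. By
Lemma~\ref{lem:concat}, the possible pieces form a tame set. All the pieces
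except the first and the last start and finish with $\beta$ on $D$. By
Lemmas~\ref{lem:loops} and~\ref{lem:concat}, $\mathcal R(B'\cup\{\beta\})$ is
tame. After $|B|$ such steps we reach $\mathcal R(B)$, the set of all $D$-runs.
\end{proof}

The cover depends on $z$. The order on patterns lets us extract one pattern
that serves for arbitrarily large values of $z$.

\begin{proposition}[A pattern for the exits]\label{prop:pattern}
Let $(x_k)$ be an exit sequence of $R(N,m_0)$ along $v$. There are a
$P$-pattern $A$ and a positive integer multiple $u$ of $v$ such that:
\begin{enumerate}
\item $(0,u)\in K(A)$;
\item for infinitely many $z$, some run from $m_0$ to one of the markings $x_k$
$z$-matches $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a run $\rho_k$ from $m_0$ to $x_k$. By Th.~\ref{th:cover}, for each $z$
there is a $P$-scheme $(A_z,b,\Gamma)$ that covers infinitely many $\rho_k$.
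For these $k$ we have $(m_0,x_k)\in b+\Gamma^*$. The periods lie in
$\Nat^d\times\Nat^d$ and $m_0$ is fixed, so the periods with a non-zero first
component have bounded coefficients. These $x_k$ are thus within a fixed
distance of $\{g\mid(0,g)\in\Gamma\}^*$. By Lemmas~\ref{lem:aligned}
and~\ref{lem:monoid}, $(0,u_z)\in K(A_z)$ for some positive integer multiple
$u_z$ of $v$.

By Lemma~\ref{lem:wqo}, there are $z_1<z_2<\cdots$ with
$A_{z_1}\preceq A_{z_2}\preceq\cdots$. Take $A=A_{z_1}$ and $u=u_{z_1}$. For
every $j$, some $\rho_k$ $z_j$-matches $A_{z_j}$, and hence $z_j$-matches $A$.
\end{proof}

\section{Simulating zero tests with idle tokens}
\label{sec:controller}

A \emph{machine} $M$ is a finite graph, with an initial and a final state,
whose edges are labelled by $\mathrm{inc}_k$, $\mathrm{dec}_k$ or
$\mathrm{zero}_k$, for $k\in\{1,2\}$. These instructions act on two counters in
$\Nat$. The machine \emph{halts} if some path from the initial to the final
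state can be executed from $(0,0)$. This property is
$\Sigma^0_1$-complete~\cite{Minsky}. We may assume that every path from the
initial to the final state begins, and also ends, with
$\mathrm{zero}_1\,\mathrm{zero}_2$.

\subsection{Description of the controller}

Fix $M$, a $P$-pattern, and a number $s\geq1$. The controller is a
nondeterministic program that fires transitions of $N$. We write $c$ for the
current marking of $N$.

Every occurrence of a family $\langle A_i\rangle_{i\in D}$ in the pattern, at
any depth, owns two \emph{registers} $r_1,r_2$. A register holds a vector of
$\Nat^d$ that vanishes outside $D$, and is initially zero. Each register must
satisfy
\begin{equation}\label{eq:reserve}
0\leq r\leq c
\end{equation}
at all times. Any action that would violate this condition is blocked,
including the firing of a transition. The condition is imposed on each register
separately, so registers do not compete for tokens. One may think of $r$ as the
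tokens bearing a given colour, where a token can have several colours.

At any moment, a register that is not \emph{locked} may move one unit from one
coordinate of its set $D$ to another. The procedure $\Scan$ is defined as
follows, where \texttt{wait} fires any finite sequence of transitions of $N$,
possibly empty.

\begin{itemize}
\item For a word $a_1\cdots a_n$, with $n\geq0$: execute \texttt{wait}, and
then, for $j=1,\dots,n$, process the letter $a_j$ and execute \texttt{wait}.
\item To process a vector $\beta$: check that $c\geq\beta$.
\item To process a family $\langle A_i\rangle_{i\in D}$: follow a path of $M$
from its initial to its final state, and interpret the labels as below.
\begin{itemize}
\item $\mathrm{inc}_k$ adds to $r_k$, and $\mathrm{dec}_k$ subtracts from
$r_k$, any vector $e\in\Nat^d$ that vanishes outside $D$ and has $|e|=ds$.
\item $\mathrm{zero}_k$ locks $r_k$, calls $\Scan(A_i)$ for each $i\in D$ in
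turn, and unlocks $r_k$.
\end{itemize}
\end{itemize}

The number $|r_k|/(ds)$ is always an integer, and represents counter $k$.

\subsection{Correctness of the controller}

\begin{lemma}[Soundness]\label{lem:sound}
If $M$ does not halt, then the run fired during any completed call of
$\Scan(A)$ $s$-realizes $A$.
\end{lemma}

\begin{proof}
We use induction on $A$. Words and vectors are immediate. Consider the path of
$M$ followed while processing a family $\langle A_i\rangle_{i\in D}$. Suppose
that every edge $\mathrm{zero}_k$ was taken with $r_k=0$. The path begins by
testing both counters, so it would be a halting computation of $M$, whatever
happened in earlier calls.

Some edge $\mathrm{zero}_k$ was therefore taken with $|r_k|\geq ds$. At that
moment $r_k(i)\geq s$ for some $i\in D$. The register stays locked during the
ensuing call of $\Scan(A_i)$, so~\eqref{eq:reserve} gives $c(i)\geq s$
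throughout this call. By induction, the factor fired by this call $s$-realizes
$A_i$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Suppose that $M$ has a halting computation of length $\ell$, and let
$z\geq d(s\ell+w)$. If a $P$-run $\rho$ $z$-matches $A$, then $\Scan(A)$ can
fire exactly $\rho$, starting and finishing with the registers of $A$ equal to
zero.
\end{lemma}

\begin{proof}
We use induction on $A$, considering only the registers owned by families that
occur in $A$. For a word, the \texttt{wait} instructions fire the parts of
$\rho$ that are not used by the letters. All registers are zero at those times,
so they block nothing. Vectors are immediate.

Consider a family $\langle A_i\rangle_{i\in D}$, matched on the factor
$\sigma_1\cdots\sigma_z$. We follow the halting computation of $M$. This makes
at most $d\ell\leq z$ calls. By induction, the $j$-th call can fire exactly
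$\sigma_j$. The unused factors are left to the next \texttt{wait}.

It remains to maintain~\eqref{eq:reserve} for the two registers of this family.
Their sums never exceed $ds\ell$, and $|c|_D\geq z\geq ds\ell$, so there is
always room for an increment. Decrements are possible because the computation
is correct. For the same reason a locked register is zero, and blocks nothing.
Before each step from $c$ to $c'$, the componentwise minimum of these markings
satisfies
\[
|\min(c,c')|_D\ \geq\ z-dw\ \geq\ ds\ell .
\]
So, for an unlocked register $r$, there is $r'\leq\min(c,c')$ in $\Nat^d$ that
vanishes outside $D$ and has $|r'|=|r|$. We turn $r$ into $r'$ by moving units
from the coordinates where $r>r'$ to those where $r<r'$. These moves
preserve~\eqref{eq:reserve} and do not affect the other registers. The step can
then be fired. Both registers finish at zero, since the computation ends by
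testing both counters.
\end{proof}

\subsection{Encoding the controller as a net}

\begin{theorem}[Reduction]\label{th:reduction}
Let $(x_k)$ be an exit sequence of $R=R(N,m_0)$ along $v$. There are a positive
integer multiple $u$ of $v$, a finite set of places $P'\supseteq P$, and a
computable map from machines $M$ to marked nets $(N_M,m_M)$ over $P'$, with the
following properties. The marking $m_M$ agrees with $m_0$ on $P$, and the
projection $Y_M$ of $R(N_M,m_M)$ on $P$ satisfies:
\begin{enumerate}
\item if $M$ does not halt, then $Y_M=R$;
\item if $M$ halts, then $Y_M$ contains $x_k+u$ for some $k$, and so
$Y_M\not\subseteq R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A$ and $u$ from Prop.~\ref{prop:pattern}, and take $s$ from
Lemma~\ref{lem:displace} for the displacement $(0,u)$. These are finite objects
that do not depend on $M$. The net $N_M$ executes $\Scan(A)$ from $m_0$, then
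adds $u$ to the places of $P$, and stops.

Once the calls are expanded, this program has finitely many locations, say
$0,\dots,n$, and the location determines which registers are locked. We
represent location $j$ by the marking $(j,n-j)$ of two new places. For each
register $r$ we add $2d$ places, which hold $r$ and $c-r$. Their non-negativity
is exactly~\eqref{eq:reserve}. A firing of $t$ acts on $P$ as in $N$, and adds
$\Delta(t)$ to every copy of $c-r$. A register operation adds opposite constant
vectors to $r$ and $c-r$. The check $c\geq\beta$ consumes and restores $\beta$.
Thus every action is given by finitely many transitions. The number of
registers depends only on $A$, so $P'$ does not depend on $M$.

The first \texttt{wait} shows that $R\subseteq Y_M$. Every other element of
$Y_M$ has the form $x+u$, where a completed call of $\Scan(A)$ has fired a run
from $m_0$ to $x$. If $M$ does not halt, this run $s$-realizes $A$ by
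Lemma~\ref{lem:sound}, and then $x+u\in R$ by Lemma~\ref{lem:displace}.

If $M$ halts, Prop.~\ref{prop:pattern} gives a run from $m_0$ to some $x_k$
that $z$-matches $A$, with $z$ large enough for Lemma~\ref{lem:complete}. The
controller can fire this run and finish, so $x_k+u\in Y_M$.
\end{proof}

\section{The dichotomy and its consequences}
\label{sec:dichotomy}

\subsection{Checking abstractions}

\begin{theorem}[Dichotomy for polyhedral abstraction]\label{th:abstraction}
Fix a marked net $(N,m_0)$. Consider the problem of deciding, given $(N',m')$
and $E$, whether $(N',m')\sqsupseteq_E(N,m_0)$, all transitions being silent.
\begin{enumerate}
\item If $R(N,m_0)$ is semilinear, the problem is decidable.
\item Otherwise it is $\Pi^0_1$-complete. This remains true when $E$ is the
formula $\mathrm{true}$ and $N'$ ranges over the nets on a suitable fixed set
of places.
\end{enumerate}
\end{theorem}

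\begin{proof}
Condition (A1) is decidable. In the first case, (A2) states that $R(N',m')$ is
included in a Presburger set that can be computed from $E$, which is decidable.

In general, a failure of (A2) is witnessed by a reachable marking of $N'$ that
is related to no marking of $N$, or to an unreachable one. Such witnesses can
be checked, so the problem is in $\Pi^0_1$. If $R(N,m_0)$ is not semilinear, it
has an exit sequence by Th.~\ref{th:exit}. By Th.~\ref{th:reduction},
$(N_M,m_M)\sqsupseteq_{\mathrm{true}}(N,m_0)$ holds exactly when $M$ does not
halt.
\end{proof}

\subsection{Inclusion and equality}

The same argument applies to all net-definable sets. These include
$\{(x,y)\mid y\leq2^x\}$ and the reachability sets of branching vector addition
systems~\cite{BLS}.

\begin{theorem}[Dichotomy for inclusion and equality]\label{th:sets}
Fix a net-definable set $X$. The problems of deciding, given a net-definable
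set $Y$, whether $Y\subseteq X$ and whether $Y=X$ are both decidable if $X$ is
semilinear, and both $\Pi^0_1$-complete otherwise. When $X$ is a reachability
set, hardness already holds for sets $Y$ that are projections of reachability
sets.
\end{theorem}

\begin{proof}
The semilinear case was recalled in Sect.~\ref{sec:nets}. Both problems are in
$\Pi^0_1$, because membership in a net-definable set is decidable.

Suppose that $X=\{x\mid(x,e)\in R(N,m_0)\}$ is not semilinear. By
Th.~\ref{th:exit}, it has an exit sequence $(x_k)$ along some $v$. The markings
$(x_{k(|e|+1)},e)$, for $k\geq1$, form an exit sequence of $R(N,m_0)$ along
$(v,0)$. Apply Th.~\ref{th:reduction} to this sequence, and let
$Y=\{x\mid(x,e)\in Y_M\}$. If $M$ does not halt, then $Y=X$. If $M$ halts, then
$Y$ contains a point $x_k+jv$ with $j\geq1$, which is outside $X$. When $X$ is
a reachability set, we take $e$ empty and obtain $Y=Y_M$.
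\end{proof}

\subsection{Invariants beyond linear constraints}

Leroux proved that every Presburger invariant of a net is implied by an
inductive Presburger invariant~\cite{Leroux10}. This guarantees that the
certificates sought by procedures such as PDR~\cite{ADH} exist. One might try
to enrich the constraint language, so that more state spaces can be described
exactly. The guarantee is lost as soon as a decidable extension describes one
more reachability set.

\begin{corollary}[Incompleteness]
Let $\phi$ be a predicate over a set of places $P$, whose models form a
non-semilinear reachability set.
\begin{enumerate}
\item The set of marked nets, with places including $P$, that have $\phi$ as an
invariant is not recursively enumerable. Hence no sound proof system with
checkable proofs establishes all these invariants.
\item Let $\mathcal L$ be an extension of Presburger arithmetic that defines
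$\phi$ and has a decidable first-order theory. Then some net has $\phi$ as an
invariant, but has no inductive invariant in $\mathcal L$ that implies $\phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Th.~\ref{th:exit} and~\ref{th:reduction}, $\phi$ is an invariant of
$(N_M,m_M)$ exactly when $M$ does not halt. This proves the first claim. One
can decide whether a formula of $\mathcal L$ holds initially, is inductive, and
implies $\phi$. If the second claim failed, searching for such formulas would
enumerate the set in the first.
\end{proof}

For instance, this applies to Semenov's decidable theory of
$(\Nat,+,x\mapsto2^x)$~\cite{Semenov}, which defines the reachability set of
our running example.

\section{Related work and conclusion}

For nets with silent transitions, we have determined against which nets a
polyhedral abstraction can be checked automatically. They are the nets whose
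state space is already described by a Presburger formula. No other net has this
property, however small it is and however explicitly its state space is known.

\subsection{Related work}

The proofs of Rabin and Hack~\cite{Baker,Hack} reduce from Hilbert's tenth
problem. Jan\v{c}ar~\cite{Jancar} gave a reduction from Minsky machines that
needs only five unbounded places. Amat, Dal Zilio and Le Botlan~\cite{ADL}
deduced the undecidability of polyhedral equivalence from Hack's theorem, and
isolated a decidable parametric variant. These reductions choose both nets,
whereas ours accepts any non-semilinear net as one side of the comparison. We
owe to Jan\v{c}ar the principle of a weak simulation in which a false zero test
is allowed, but can be exploited by the other net. Here the way to exploit it
must be extracted from an arbitrary net, which is the purpose of
Th.~\ref{th:cover}.

Questions with one side fixed go back to Hopcroft~\cite{Hopcroft}. He showed,
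for instance, that equality of a context-free language with a fixed regular
language is decidable exactly when the latter is bounded.
Theorem~\ref{th:sets} is a result of this kind for Petri nets.

The geometry of non-semilinear reachability sets was studied by
Hauschildt~\cite{Hauschildt} and by Guttenberg, Raskin and Esparza~\cite{GRE},
the latter building on Leroux's smooth periodic sets~\cite{Leroux13}. They
decide semilinearity, and~\cite{GRE} shows that the complement of a
reachability set, if infinite, contains an infinite linear set.
Theorem~\ref{th:exit} is in the same line of work and uses the same tools. What
we need in addition is that the missing rays start at reachable points that are
aligned with their direction.

Several ingredients of Sect.~\ref{sec:patterns} are borrowed. The relation
$K(\beta)$ is Leroux's transformer relation~\cite{Leroux11}. Induction on the
set of constrained places is due to Rackoff~\cite{Rackoff}. The decomposition
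into uniform runs is a simple case of Simon's factorizations~\cite{Simon}, and
low configurations are added one at a time as in the proof of Kleene's theorem.

\subsection{Future work}
\label{sec:future}

Two neighbouring problems are not covered by our results. The first is the
reverse inclusion $X\subseteq Y$, for a fixed non-semilinear $X$. Our
controller certifies that a machine halts. For the reverse inclusion one would
want to certify that it runs for a long time, and we do not know how to force
this in the nested calls.

The second is the symmetric $E$-equivalence with a fixed net. It requires that
every marking related to a reachable one be reachable, which constrains the
places of the controller as well. Our equality theorem hides these places, and
we do not know whether semilinearity is still the dividing line when they are
visible.

\begin{thebibliography}{99}\small

\bibitem{ABD} N.~Amat, B.~Berthomieu, S.~Dal Zilio.
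A polyhedral abstraction for Petri nets and its application to SMT-based model
checking. \emph{Fundamenta Informaticae} 187(2--4), 2022. arXiv:2104.09850.

\bibitem{ADH} N.~Amat, S.~Dal Zilio, T.~Hujsa.
Property directed reachability for generalized Petri nets.
\emph{TACAS}, 2022. arXiv:2208.03043.

\bibitem{ADL} N.~Amat, S.~Dal Zilio, D.~Le Botlan.
On the complexity of proving polyhedral reductions.
\emph{Fundamenta Informaticae}, 2024. arXiv:2306.01466.

\bibitem{Baker} H.~G.~Baker.
Rabin's proof of the undecidability of the reachability set inclusion problem
of vector addition systems. MIT Project MAC, Memo 79, 1973.

\bibitem{BLS} C.~Bizi\`ere, J.~Leroux, G.~Sutre.
Bridging the gap between plain VASS and branching VASS.
arXiv:2609.15869, 2026.

\bibitem{CCLP} L.~Clemente, W.~Czerwi\'nski, S.~Lasota, C.~Paperman.
Separability of reachability sets of vector addition systems.
\emph{STACS}, 2017. arXiv:1609.00214.

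\bibitem{GRE} R.~Guttenberg, M.~Raskin, J.~Esparza.
Geometry of reachability sets of vector addition systems.
\emph{CONCUR}, 2023. Numbering as in arXiv:2211.02889.

\bibitem{Hack} M.~Hack.
The equality problem for vector addition systems is undecidable.
\emph{Theoretical Computer Science} 2(1), 1976.

\bibitem{Hauschildt} D.~Hauschildt.
\emph{Semilinearity of the reachability set is decidable for Petri nets}.
PhD thesis, University of Hamburg, 1990.

\bibitem{Hopcroft} J.~E.~Hopcroft.
On the equivalence and containment problems for context-free languages.
\emph{Mathematical Systems Theory} 3(2), 1969.

\bibitem{HP} J.~E.~Hopcroft, J.-J.~Pansiot.
On the reachability problem for 5-dimensional vector addition systems.
\emph{Theoretical Computer Science} 8(2), 1979.

\bibitem{Jancar} P.~Jan\v{c}ar.
Undecidability of bisimilarity for Petri nets and some related problems.
\emph{Theoretical Computer Science} 148(2), 1995.

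\bibitem{Leroux10} J.~Leroux.
The general vector addition system reachability problem by Presburger inductive
invariants. \emph{Logical Methods in Computer Science} 6(3), 2010.

\bibitem{Leroux11} J.~Leroux.
Vector addition system reachability problem: a short self-contained proof.
\emph{POPL}, 2011.

\bibitem{Leroux13} J.~Leroux.
Presburger vector addition systems. \emph{LICS}, 2013.

\bibitem{Mayr} E.~W.~Mayr.
An algorithm for the general Petri net reachability problem.
\emph{SIAM Journal on Computing} 13(3), 1984.

\bibitem{Minsky} M.~Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Rackoff} C.~Rackoff.
The covering and boundedness problems for vector addition systems.
\emph{Theoretical Computer Science} 6(2), 1978.

\bibitem{Semenov} A.~L.~Semenov.
Logical theories of one-place functions on the set of natural numbers.
\emph{Mathematics of the USSR-Izvestiya} 22(3), 1984.

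\bibitem{Simon} I.~Simon.
Factorization forests of finite height.
\emph{Theoretical Computer Science} 72(1), 1990.

\end{thebibliography}

\end{document}
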